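# m-SAM Follows Its SDE for Exponentially Many Steps: A Sharp Two-Parameter Weak Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2025) explain m-sharpness by a stochastic differential equation (SDE) that approximates micro-batch sharpness-aware minimization (m-SAM) with weak error $O(\eta+\rho^2)$ over $O(1/\eta)$ steps. Here $\eta$ is the learning rate and $\rho$ the perturbation radius. In so few steps the implicit regularizer moves the parameters by only $O(\rho)$. We prove that the same SDE has weak error $O(\eta+\rho^2/\eta)$ over $e^{c/\eta}$ steps. The setting is a compact manifold of minimizers, with gradient noise that is nondegenerate along the manifold and a regularizer whose critical points on it are nondegenerate. The bound holds through rare transitions between wells and at equilibrium, and it contains no mixing-time or logarithmic factor. A four-sample example shows that the term $\rho^2/\eta$ cannot be improved, for this SDE or for any model determined by the mean and covariance of one step. Long-run validity is therefore guaranteed exactly when $\rho=o(\sqrt\eta)$. As an application, we prove for a Hessian-aligned noise model that the long-run Hessian trace of unnormalized m-SAM strictly decreases when the micro-batches get smaller.

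## 1 Introduction

Consider the minimization of a training loss
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
and write $f_I$ for the average loss over an index set $I$. Sharpness-aware minimization (SAM) (Foret et al., 2021) evaluates the gradient after a short ascent step. In *m-SAM*, the mini-batch $\gamma_k$ is cut into micro-batches $I_j$ of size $m$, each with its own ascent step:
$$x_{k+1}=x_k-\frac{\eta m}{|\gamma|}\sum_j\nabla f_{I_j}\Big(x_k+\rho\,\mathsf n\big(\nabla f_{I_j}(x_k)\big)\Big),\qquad \mathsf n(v)=\frac v{|v|}.\tag{1}$$
Taking $\mathsf n(v)=v$ gives the unnormalized variant *m-USAM*. The case $m=|\gamma|$ is mini-batch SAM or USAM. Using $\nabla f$ in the ascent step gives *n-SAM* and *n-USAM*.

**m-sharpness and its SDE model.** Smaller $m$ tends to generalize better, an effect called m-sharpness (Foret et al., 2021; Andriushchenko and Flammarion, 2022). Luo et al. (2025) attribute it to the stochastic gradient noise (SGN). With $V$ the covariance of a single-sample gradient, they model (1) by
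$$dX_t=-\nabla(f+\rho R)(X_t)\,dt+\sqrt{\eta\Sigma_\rho(X_t)}\,dW_t,\qquad \Sigma_\rho=\frac V{|\gamma|}+O(\rho),\tag{2}$$
where
$$R=\tfrac12|\nabla f|^2+\tfrac1{2m}\operatorname{tr}V\quad\text{(m-USAM)},\qquad R=\mathbb E|\nabla f_I|\quad\text{(m-SAM)}.\tag{3}$$
Their main theorem bounds the weak error by $C(\eta+\rho^2)$ for $k\le T/\eta$, with $C$ depending on $T$.

**The horizon.** Along a manifold of minimizers, $R$ needs about $1/(\eta\rho)$ steps to move the parameters a unit distance. When $\rho\gg\eta$, choosing between two wells of $R$ takes a number of steps exponential in $\rho/\eta$. A finite-horizon theorem reaches neither scale. It leaves open whether the algorithm and the SDE select the same minimizers.

This paper makes three contributions.

- We extend the approximation of (1) by (2) from $T/\eta$ to $e^{c/\eta}$ steps, with error $C(\eta+\rho^2/\eta)$, in a valley of minimizers (Theorems 3.3 and 3.4). For $\rho=O(\eta)$, the longer horizon costs nothing in the order of the error.
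- We prove a matching lower bound for $\rho\ge\eta\log^2(1/\eta)$ (Theorem 3.5). It still applies when the coefficients of the SDE are expanded to all orders in $\rho$.
- For a Hessian-aligned noise model we find the long-run law of the algorithm itself, and deduce strict monotonicity of sharpness in $m$ (Proposition 3.6).

## 2 Related Work

**SDE models of SAM.** Weak approximation of stochastic gradient methods was developed by Li et al. (2019). Compagnoni et al. (2023) obtained error $O(\eta)$ for SAM when $\rho=O(\eta^{1/2})$. Luo et al. (2024) allowed $\rho=O(\eta^{1/3})$ by adding terms of order $\rho^2$. Luo et al. (2025), the closest earlier work, decoupled the two parameters and treated micro-batches. All three results concern $O(1/\eta)$ steps. The SDE (2) and the regularizers (3) are due to these authors.

**Long horizons.** Uniform-in-time weak errors for SGD are known under strong convexity (Feng et al., 2020; Li and Wang, 2022; Bréhier et al., 2024). Jia and Ouyang (2026) match limiting laws for a zeroth-order method with vanishing step sizes. Near a manifold of minimizers, the projection method of Katzenberger (1991) describes SGD, local SGD and Adam for $O(\eta^{-2})$ steps (Li et al., 2022; Gu et al., 2023; Zhang et al., 2026). Wen et al. (2023) use the same projection for SAM when the noise vanishes on the manifold. We borrow this projection. These manifold results cover bounded intervals of a slow time, whereas we need exponentially long ones.

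**Rare transitions.** Azizian et al. (2024) describe the long-run law of SGD at the large-deviation scale. In one dimension, diffusion approximations are known to reproduce rare-event rates only under weak drift (Doering et al., 2005; Assaf and Mobilia, 2011). Our lower bound uses the same mechanism. Our upper bound is motivated by entrywise perturbation bounds for stationary laws of finite chains, which involve no mixing time (O'Cinneide, 1993; Thiede et al., 2015). Its proof uses hitting probabilities and local Harnack inequalities in the spirit of Bovier et al. (2004), the polygon argument of Dmitriev and Dynkin (1946), and perturbed test functions (Kushner, 1984).

## 3 Theory

### 3.1 Notation and assumptions

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for supremum norms and the induced operator norms. Throughout, $0<\eta,\rho<1$. Constants $c,C>0$ may depend on the losses, $m$, $|\gamma|$, $x_0$ and the test function. They never depend on $\eta$, $\rho$ or time.

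**Assumption 3.1 (sampling).** The $f_i$ are smooth, indices are drawn independently and uniformly, and $m$ divides $|\gamma|$.

**Assumption 3.2 (valley).** The point $x_0$ lies in a bounded connected component $U$ of a sublevel set $\{f<\bar f\}$. The critical points of $f$ in $\overline U$ form a compact connected submanifold $\Gamma\subset U$ of positive dimension, without boundary. For every $\zeta\in\Gamma$,
$$\ker\nabla^2f(\zeta)=T_\zeta\Gamma,\qquad v^\top V(\zeta)v>0\quad\text{for }0\ne v\in T_\zeta\Gamma .$$

We normalize $f=0$ on $\Gamma$. We also allow $f$, the $\nabla f_i$ and the test function to be periodic in some coordinates. Sets are then read in the flat quotient, and the proofs are unchanged. No condition is placed on the noise normal to $\Gamma$, and reversibility is not assumed. A function is *Morse* if all its critical points are nondegenerate, which is a generic property.

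### 3.2 Overview of long-horizon approximation

Let $\varphi_t$ be the gradient flow of $f$, and let $\Phi=\lim_{t\to\infty}\varphi_t$. We compare both (1) and (2) with the diffusion on $\Gamma$ generated by
$$\mathcal G\psi=-\rho\,\nabla_\Gamma R\cdot\nabla_\Gamma\psi+\frac{\eta}{2|\gamma|}\operatorname{tr}\big(V\,\nabla^2(\psi\circ\Phi)\big).\tag{4}$$
Its speed, its temperature and the target error are
$$\delta=\eta+\rho,\qquad \varepsilon=\frac\eta\delta,\qquad \kappa=\frac\delta\varepsilon=\frac{\delta^2}\eta\asymp\eta+\frac{\rho^2}\eta .$$

Informally, a barrier is crossed at rate $e^{-\Theta(1/\varepsilon)}$. The terms neglected in (4) change this exponent by a relative amount $O(\delta)$, so they change the rate by a factor $e^{O(\kappa)}$.

To obtain a proof, we show that the error accumulates at rate $\kappa\Omega$ in the slow time $\delta t$, where $\Omega$ dominates the derivatives of the solution of the backward equation. Appendix A constructs $\Omega$ together with a Lyapunov function that bounds its total integral along a path by a constant. The Lyapunov inequality is pointwise, so Appendix B can transfer it to the algorithm, whose law has finite support.

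### 3.3 SDE approximation for USAM variants

**Theorem 3.3 (m-USAM; informal statement of Theorem B.1).** *Under Assumptions 3.1 and 3.2, suppose that $\operatorname{tr}V$ is Morse on $\Gamma$. For every bounded smooth $g$, m-USAM and the SDE (2) started at $x_0$ satisfy*
$$\max_{0\le k\le e^{c/\eta}}\big|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})\big|\le C\Big(\eta+\frac{\rho^2}{\eta}\Big).\tag{5}$$
*The same holds for n-USAM, with $R=\frac12|\nabla f|^2$ and no Morse condition.*

### 3.4 SDE approximation for SAM variants

**Theorem 3.4 (m-SAM; informal statement of Theorem B.1).** *Under Assumptions 3.1 and 3.2, suppose that no micro-batch gradient vanishes on $\overline U$ and that $\mathbb E|\nabla f_I|$ is Morse on $\Gamma$. Then m-SAM and the SDE (2) satisfy (5).*

If $|v|$ is replaced by $(|v|^2+\varsigma^2)^{1/2}$ in $\mathsf n$ and $R$, with $\varsigma>0$ fixed, the nonvanishing condition is unnecessary and n-SAM is covered too.

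One might hope to remove $\rho^2/\eta$ by expanding further in $\rho$. The next theorem rules this out. In the long run, the skewness of the SGN contributes at the same order.

**Theorem 3.5 (lower bound).** *There are four losses on $\mathbb R$ with periodic gradients that satisfy the hypotheses of Theorem 3.4 with $m=|\gamma|=1$ and $x_0=0$, and a smooth periodic $g$, with the following property. For all sufficiently small $\eta,\rho$ with $\rho\ge\eta\log^2(1/\eta)$,*
$$\max_{k\le e^{C\rho/\eta}}\big|\mathbb Eg(x_k)-\mathbb Eg(X_{k\eta})\big|\ge c\min\Big\{1,\frac{\rho^2}\eta\Big\}.\tag{6}$$
*Moreover, consider any model $X$ determined by $x_0$, $\eta$, $\rho$ and the exact mean and covariance of one step, as functions of the current point. It obeys (6) either for these losses or for their mirror images.*

### 3.5 Long-run effect of SGN covariance regularization

Luo et al. (2025) connect $\operatorname{tr}V$ to sharpness through the approximation $V\approx H:=\nabla^2f$. We add an isotropic noise floor to this model and compute where the algorithm settles. Let $\det_+H$ be the product of the nonzero eigenvalues of $H$.

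**Proposition 3.6.** *Under Assumptions 3.1 and 3.2, suppose that $V=H+\sigma^2I$ on $\Gamma$, with $\sigma>0$, and that $\operatorname{tr}H$ is Morse on $\Gamma$. Let $x_k^{(m)}$ be the m-USAM iterates, with $m=\infty$ standing for n-USAM. Define the probability measure*
$$d\pi_m\propto(\det\nolimits_+H)^{-1/2}e^{-\beta_m\operatorname{tr}H}\,d\mathrm{vol}_\Gamma,\qquad \beta_m=\frac1{\sigma^2}\Big(\frac12+\frac{|\gamma|\rho}{m\eta}\Big).$$
*For bounded smooth $g$ and $\eta^{-3}e^{C\rho/\eta}\le k\le e^{c/\eta}$,*
$$|\mathbb Eg(x_k^{(m)})-\pi_m(g)|\le C(\eta+\rho^2/\eta).$$
*If also $g=\operatorname{tr}H$ on $U$, $m<m'$ and $C\eta^2\le\rho\le c\eta^{2/3}$, then*
$$\mathbb Eg(x_k^{(m')})-\mathbb Eg(x_k^{(m)})\ge c\,\frac{\eta\rho}{(\eta+\rho)^2}>0 .$$

Thus smaller micro-batches lower the temperature at which the algorithm samples the minimizers.

## 4 Conclusion

In a valley of minimizers with tangential noise, the SDE of Luo et al. (2025) describes m-SAM from initialization to equilibrium whenever $\rho=o(\sqrt\eta)$. No model based on two moments does so in general beyond this range.

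The result has limits. The constants depend on the landscape, and the interpolating regime, where $V$ vanishes on $\Gamma$, is not covered. On bounded time intervals, the earlier bound needs no valley and is smaller when $\rho\gg\eta$.

## References

- Andriushchenko, M. and Flammarion, N. (2022). Towards understanding sharpness-aware minimization. *ICML*.
- Assaf, M. and Mobilia, M. (2011). Fixation of a deleterious allele under mutation pressure and finite selection intensity. arXiv:1011.0322.
- Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*.
- Bovier, A., Eckhoff, M., Gayrard, V. and Klein, M. (2004). Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6.
- Bréhier, C.-E., Dambrine, M. and En-Nebbazi, N. (2024). Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.
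- Compagnoni, E. M., Biggio, L., Orvieto, A., Proske, F. N., Kersting, H. and Lucchi, A. (2023). An SDE for modeling SAM: theory and insights. *ICML*.
- Dmitriev, N. and Dynkin, E. (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10.
- Doering, C. R., Sargsyan, K. V. and Sander, L. M. (2005). Extinction times for birth-death processes. *Multiscale Model. Simul.* 3.
- Falconer, K. J. (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27.
- Feng, Y., Gao, T., Li, L., Liu, J.-G. and Lu, Y. (2020). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Commun. Math. Sci.* 18.
- Foret, P., Kleiner, A., Mobahi, H. and Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR*.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.
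- Gu, X., Lyu, K., Huang, L. and Arora, S. (2023). Why (and when) does local SGD generalize better than SGD? *ICLR*.
- Jia, Y. and Ouyang, D. (2026). SDE approximation of zeroth-order stochastic gradient descent. arXiv:2612.19924.
- Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.
- Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.
- Kushner, H. J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.
- Li, L. and Wang, Y. (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
- Li, Q., Tai, C. and E, W. (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR* 20.
- Li, Z., Wang, T. and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
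- Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.
- Luo, H., Truong, T., Pham, T., Harandi, M., Phung, D. and Le, T. (2024). Explicit eigenvalue regularization improves sharpness-aware minimization. *NeurIPS*.
- Luo, H., Harandi, M., Phung, D. and Le, T. (2025). Unveiling m-sharpness through the structure of stochastic gradient noise. *NeurIPS*; arXiv:2509.18001.
- O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65.
- Thiede, E., Van Koten, B. and Weare, J. (2015). Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.* 36.
- Wen, K., Ma, T. and Li, Z. (2023). How does sharpness-aware minimization minimize sharpness? *ICLR*.
- Zhang, K., Wen, H., Li, X. and Lyu, K. (2026). Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.

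## A General theory for long-horizon weak approximation

In this appendix $\Gamma$ is a compact connected Riemannian manifold, derivatives are intrinsic, and
$$L=-\nabla R\cdot\nabla+\varepsilon\mathcal A,\qquad P_t=e^{tL},\qquad 0<\varepsilon\le1 .$$
The function $R$ is Morse or constant. The operator $\mathcal A$ is a fixed smooth elliptic operator of second order with $\mathcal A1=0$. Its principal part is a positive definite form $a$, so that
$$\mathcal A(\phi\psi)=\phi\mathcal A\psi+\psi\mathcal A\phi+2a(\nabla\phi,\nabla\psi).$$
The operator $\mathcal G/\delta$ has this form, because $\rho/\delta=1-\varepsilon$. Put $[\psi]=\varepsilon\|\nabla\psi\|+\varepsilon^2\|\nabla^2\psi\|$.

**Definition A.1.** Let $\psi_t$ and $\Omega_t>0$ be smooth functions on $\Gamma$, locally Lipschitz in $t\ge0$ with values in $C^4$. We say that $\Omega$ *dominates* $\psi$ if
$$\varepsilon^p\big(|\nabla^p\psi_t|+|\nabla^p\Omega_t|\big)\le C\Omega_t\qquad(1\le p\le4),\tag{7}$$
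$$\sup_t\big([\psi_t]+\|\Omega_t\|\big)+\int_0^\infty\big([\partial_t\psi_t]+\|\partial_t\Omega_t\|\big)dt\le C.\tag{8}$$

**Theorem A.2.** *Let $g$ be smooth and $u_t=P_tg$. There are families $\Omega_t,\Theta_t$ and a function $\mu(t)\ge0$ such that $\Omega$ dominates both $u$ and $\Theta$, and*
$$L\Theta_t\ge\Omega_t-C\mu(t),\qquad \sup_t\|\Theta_t\|+\int_0^\infty\big(\|\partial_t\Theta_t\|+\mu(t)\big)dt\le C.\tag{9}$$
*All constants are independent of $\varepsilon$.*

Suppose first that $R$ is constant or that $\varepsilon$ is bounded below. Then $L/\varepsilon$ is uniformly elliptic with uniformly smooth coefficients. Doeblin's argument and parabolic regularity give $\|\nabla^pu_t\|\le Ce^{-c\varepsilon t}$ for $1\le p\le4$. The theorem holds with $\Theta=0$ and $\Omega_t=\mu(t)=\varepsilon e^{-c\varepsilon t}$.

From now on $\varepsilon$ is small and $R$ is Morse, with critical points $o_1,\dots,o_N$, where $N\ge2$.

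### A.1 Local estimates

Set
$$\ell=\log(1/\varepsilon),\qquad r=(|\nabla R|^2+\varepsilon)^{1/2},\qquad \|\psi\|_*=\sum_{p=0}^4\varepsilon^{p/2}\|\nabla^p\psi\|.$$
Then $r\asymp\operatorname{dist}(\cdot,\{o_j\})+\sqrt\varepsilon$ and $|\nabla^pr|\le Cr^{1-p}\le Cr(r/\varepsilon)^p$. For $\theta\in(0,\frac12)$, define the closed balls
$$B_j=B(o_j,\theta\sqrt\varepsilon),\qquad B_j^*=B(o_j,\sqrt\varepsilon),\qquad B_x=B(x,\varepsilon/r(x)).$$
Constants written $C_*$ do not depend on $\theta$. We fix $\theta$ so that $C_*\theta$ is small in terms of $N$. Other constants may depend on $\theta$.

Let $0\le\chi_j\le1$ be a fixed nonzero smooth bump, rescaled to have support in $B_j$, and let $\chi=\sum_j\chi_j$. Write $P_t^\chi$ for the semigroup killed at rate $\chi$, and define
$$G=(\chi-L)^{-1}=\int_0^\infty P_t^\chi\,dt,\qquad h_j=G\chi_j,\qquad \Lambda=G1 .$$
Thus $h_j>0$ is the probability of being killed in $B_j$, $\sum_jh_j=1$, and $\Lambda$ is the mean lifetime.

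Let $\omega_j(\psi)=\sup_{B_j}|\psi-\psi(o_j)|$. The identity $\psi=G(\chi\psi)-GL\psi$ gives
$$\Big|\psi-\sum_k\psi(o_k)h_k\Big|\le\sum_k\omega_k(\psi)h_k+\|L\psi\|\Lambda .\tag{10}$$

**Lemma A.3.** *The following hold, with $0\le p\le4$.*

*(i) Let $Lw=\phi$ or $(L-\chi)w=\phi$. If $|w|\le M$ and $|\nabla^p\phi|\le M(r(x)/\varepsilon)^p$ on $B_x$ for all $p$, then $|\nabla^pw(x)|\le CM(r(x)/\varepsilon)^p$.*

*(ii) $\|P_1\psi\|_*\le C\|\psi\|$ and $\|G\phi\|_*\le C(\|G\phi\|+\|\phi\|_*)$. For $t\le1$, $\|P_t\psi\|_{C^p}\le C\|\psi\|_{C^p}$.*

*(iii) $\omega_j(\psi)\le C_*\theta\sup_{B_j^*}(|\psi-\psi(o_j)|+|L\psi|)$. On $B_j^*$, the functions $1+\Lambda$ and $h_k$, $k\ne j$, vary by at most a factor $C_*$.*

*(iv) Fix $K$. Started in $B(o_j,K\sqrt\varepsilon)$, the killed diffusion has density at least $c_K\varepsilon^{-\dim\Gamma/2}$ on this ball at all times in $[1,2]$.*

*(v) $|\nabla^ph_k|\le C(r/\varepsilon)^ph_k$.*

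*Proof.* We rescale and use the classical estimates listed in Appendix D.

The function $r$ is Lipschitz and at least $\sqrt\varepsilon$, so it is comparable to $r(x)$ on $2B_x$. After $B_x$ is dilated to unit size, $\varepsilon r(x)^{-2}L$ is uniformly elliptic with uniformly smooth coefficients, and the rescaled $\chi$ is uniformly smooth. Since $\varepsilon r^{-2}\le1$, Schauder's estimate gives (i).

For (ii), let $z(s)$ solve $\dot z=-\nabla R(z)$ with $z(0)=x$. It stays in one chart for a fixed short time. If $w$ solves $\partial_tw=Lw$ or $\partial_tw=(L-\chi)w+\phi$, consider
$$\tilde w(t,y)=w\big(t,z(1-t)+\sqrt\varepsilon\,y\big),\qquad |y|\le1 .$$
The motion of the center cancels the drift at $y=0$. Hence $\tilde w$ solves a uniformly parabolic equation whose coefficients have bounded $y$-derivatives and whose principal coefficients are Lipschitz. Apply interior $W^{2,1}_s$ estimates, with $s$ large, to $\tilde w$ and successively to its $y$-derivatives. The choices $w=P_t\psi$ and $w\equiv G\phi$ give the first two bounds. The third follows by differentiating the stochastic flow.

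For (iii) and (iv), dilate by $\varepsilon^{-1/2}$ around $o_j$. Then $L$ itself is uniformly elliptic with uniformly smooth coefficients on bounded sets. The interior gradient estimate bounds $\omega_j$. Near $o_j$, both $1+\Lambda$ and $h_k$, $k\neq j$, solve equations $Lw=qw$ with $|q|\le1$, so Harnack's inequality applies. The heat-kernel lower bound and $\chi\le1$ give (iv).

For (v), suppose that $2B_x$ misses $B_k$. Then Harnack's inequality gives $h_k\le Ch_k(x)$ on $B_x$, and (i) applies with $\phi=0$. Otherwise $h_k(x)\ge c$ by (iv), and (i) applies with $M=C$. ∎

### A.2 Conditioned paths

The next lemma says that $\int r\,dt$ has bounded mean even when the path is conditioned on an exponentially unlikely destination.

**Lemma A.4.** *$G(rh_k)\le Ch_k$ and $\Lambda\le C\ell$.*

*Proof.* Let $h=h_k$ and $S=-\varepsilon\log h$. Doob's transform $L^h=L-2a(\nabla S,\nabla\,\cdot)$ satisfies
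$$(\chi-L)(h\psi)=\chi_k\psi-hL^h\psi .\tag{11}$$
By Lemma A.3(iv) and (v), $|Lh/h|=|\chi-\chi_k/h|\le C$ and $|\nabla S|\le Cr$. Therefore
$$L^hS=-a(\nabla S,\nabla S)+O(\varepsilon),\qquad L^hR=-|\nabla R|^2-2a(\nabla S,\nabla R)+O(\varepsilon).$$
For a large fixed $M$, the function $Z=R+MS$ thus satisfies
$$L^hZ\le-\tfrac12r^2+C\varepsilon,\qquad |\nabla Z|\le Cr .$$

Fix $\iota\in\{0,1\}$ and let $F'(z)=(z^2+K^2\varepsilon^2)^{(\iota-2)/4}$. Then $|F''|\le F'/(K\varepsilon)$. For large fixed $K$ and every $j$,
$$L^hF(Z-Z(o_j))\le F'(Z-Z(o_j))\big(-\tfrac14r^2+C_0\varepsilon\big).$$
Let $\psi=\sum_jF(Z-Z(o_j))$, shifted to have minimum zero. The oscillation of $Z$ is bounded. Hence $\|\psi\|\le C$ if $\iota=1$, and $\|\psi\|\le C\ell$ if $\iota=0$.

Let $E=\{r^2\le8C_0\varepsilon\}$. Outside $E$, every summand of $L^h\psi$ is nonpositive. For the nearest critical point we have $|Z-Z(o_j)|\le Cr^2$, so its summand is at most $-cr^\iota$. On $E$ we have $L^h\psi\le C$. Applying $G$ to (11) yields
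$$c\,G(r^\iota h)\le\|\psi\|h+C\,G(1_Eh).\tag{12}$$

The set $E$ is covered by balls $E_j=B(o_j,K'\sqrt\varepsilon)$ with $K'$ fixed. By Lemma A.3(iv), $1_{E_j}\le C\int_1^2P_t^\chi\chi_j\,dt$. Since $P_t^\chi h_j\le h_j$, this gives $G1_{E_j}\le Ch_j$. By Lemma A.3(v), $\sup_{E_j}h\le C\min_{B_j}h$. Finally, $(\min_{B_j}h)\,h_j\le h$ holds on $B_j$, and therefore everywhere by the maximum principle for $\chi-L$ outside $B_j$.

Together these give $G(1_Eh)\le Ch$. Now (12) with $\iota=1$ proves the first claim. Summing (12) with $\iota=0$ over $k$ proves the second. ∎

### A.3 Bounded variation in time

**Lemma A.5.** *With $T_1=\varepsilon^{-1/2}$, we have $\int_{T_1/2}^\infty\|LP_t\|\,dt\le C$.*

*Proof.* Let $T=\varepsilon^{-1/4}$ and let $\zeta_t$ be the diffusion. All $o(1)$ terms refer to $\varepsilon\to0$ and are uniform in the starting point. Fix a small $\alpha>0$ such that distinct critical values of $R$ differ by more than $4\alpha$.

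We have $LR\le C\varepsilon$, and the martingale part of $R(\zeta_t)$ has quadratic variation at most $C\varepsilon t$. By Doob's inequality, with probability $1-o(1)$,
$$R(\zeta_t)-R(\zeta_s)<\alpha\qquad\text{for all }s\le t\le2T.\tag{13}$$

*Step 1: a local minimum is reached.* Suppose $o_j$ is not a local minimum. On the band
$$R(o_j)-2\alpha\le R\le R(o_j)-K\varepsilon,$$
the Morse property gives $|\nabla R|^2\ge cK\varepsilon$. Choose $\vartheta$ small and then $K$ large. The band then misses every $B_i$, and $Le^{\vartheta R/\varepsilon}\le0$ on it.

By Lemma A.3(iv), a path from $B_j$ has $R(\zeta_1)\le R(o_j)-2K\varepsilon$ with probability at least $c$. By optional stopping, it then reaches $\{R\le R(o_j)-2\alpha\}$ before the top of the band with probability at least $1-e^{-\vartheta K}$. Call this a *descent*. On the event (13), $B_j$ is not visited again between a descent from it and time $2T$.

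Starting at the first visit to $\bigcup_iB_i$, divide the path into rounds. A round ends at the first visit to $\bigcup_iB_i$ at least one time unit after it began. By Lemma A.4, the initial wait and each round have mean length at most $C\ell$. So $\lfloor\sqrt T\rfloor$ rounds end before $T/2$ with probability $1-o(1)$.

Each round that does not start at a local minimum contains a descent with conditional probability at least $c$. On (13) there are at most $N$ descents. Hence, with probability $1-o(1)$, the ball $B_j$ of some local minimum is hit before time $T/2$.

*Step 2: the entrance point and time are forgotten.* Let $o_j$ be a local minimum, and let $O_i$ be the component of $\{R<R(o_j)+i\alpha\}$ containing it. For small $\alpha$, on $O_4$,
$$LR\le-c(R-R(o_j))+C\varepsilon,\qquad R-R(o_j)\ge c\operatorname{dist}(\cdot,o_j)^2 .$$
On (13), a path from $O_i$ stays in $O_{i+1}$. By Dynkin's formula and Markov's inequality, a path from $O_3$ therefore lies in $B(o_j,C\sqrt\varepsilon)$ at time $C\ell$ with probability at least $\frac12$. By Lemma A.3(iv), any two laws at time $C\ell+1$ started in $O_3$ have common mass at least $c$.

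Successive maximal couplings now merge two paths from $O_2$ by time $T/2$, with probability $1-o(1)$. So all the laws $P_t(x,\cdot)$ with $x\in B_j$ and $t\in[T/2,2T]$ are within $o(1)$ of each other in total variation. Step 1 and the strong Markov property give
$$\sup_{0\le s\le T}\|P_{T+s}-P_T\|=o(1).\tag{14}$$

*Step 3: the slow subspace.* Work on $C(\Gamma;\mathbb C)$ and put $P=P_T$. By (14), the binomial series defines
$$\Pi=\tfrac12+\tfrac12(2P-1)\big(1+4(P^2-P)\big)^{-1/2}.$$
This is a projection that commutes with $P_t$, and $\|\Pi-P\|=o(1)$. In particular $\|P(1-\Pi)\|\le\frac12$. Lemma A.3(ii) gives $\|LP_1\|\le C\varepsilon^{-1/2}$, so
$$\int_{T_1/2}^\infty\|LP_t(1-\Pi)\|\,dt\le C\varepsilon^{-1/2}T\,2^{-T_1/(2T)}=o(1).$$

On $\mathcal E=\operatorname{ran}\Pi$, (14) gives $\sup_{s\le T}\|P_s-1\|=o(1)$. Hence $T^{-1}\int_0^TP_s\,ds$ is invertible on $\mathcal E$. From $L\int_0^TP_s\,ds=P-1$ we see that $A=L|_{\mathcal E}$ is bounded, with $\|A\|\le1/T$. Elements of $\mathcal E$ lie in the range of $P_1$, so they are smooth. By (10) and Lemmas A.3(iii) and A.4,
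$$\Big\|\psi-\sum_k\psi(o_k)h_k\Big\|\le(C_*\theta+o(1))\|\psi\|\qquad(\psi\in\mathcal E).\tag{15}$$
Evaluation at the critical points is therefore injective on $\mathcal E$, and $\dim\mathcal E\le N$.

*Step 4: the eigenvalues lie in a sector.* Let $A\psi=\lambda\psi$ with $\|\psi\|=\psi(x_*)=1$ and $\operatorname{Im}\lambda\ne0$. There is an angle $\omega$ such that
$$\operatorname{Re}\big(e^{-i\omega}\psi(o_k)\big)\le\cos(\pi/N)\quad\text{for all }k .$$
By (15) and the choice of $\theta$, $\operatorname{Re}(e^{-i\omega}\psi)\le1-c$ everywhere. Choose $0\le t\le2\pi/|\operatorname{Im}\lambda|$ such that $e^{\lambda t}$ has argument $\omega$. Since $e^{\lambda t}=P_t\psi(x_*)$ is an average of values of $\psi$, we get $e^{t\operatorname{Re}\lambda}\le1-c$.

Thus $|\lambda|\le C|\operatorname{Re}\lambda|$ for every eigenvalue of $A$. Lemma D.2 gives $\int_0^\infty\|LP_t\Pi\|\,dt\le C$. ∎

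### A.4 Proof of Theorem A.2

Put $v_t=Lu_t=\partial_tu_t$ and $\nu(t)=\|v_{t-1}\|$. The function $\nu$ is nonincreasing, and $\|v_t\|\le\nu(t)$. Lemmas A.3(ii) and A.5 give
$$\|v_t\|_*\le C\nu(t),\qquad \int_{T_1}^\infty\nu\,dt\le C,\qquad \nu(T_1)\le C/T_1=C\sqrt\varepsilon .\tag{16}$$

Fix $t\ge T_1$ and omit it from the notation. Let $c_k=u(o_k)$ and $\omega_k=\omega_k(u)$, and define
$$D_j=\sum_k\big(|c_k-c_j|+\omega_k\big)h_k,\qquad D=\sum_jh_jD_j .$$
Since $\sum_jh_j=1$, the triangle inequality gives $\min_jD_j\le D\le2\min_jD_j$. Lemma A.4 gives $G(rD)\le2G(rD_j)\le CD_j$ for every $j$. Hence
$$G(rD)\le CD.\tag{17}$$

*Step 1: a discrete Tanaka inequality.* Put
$$z_k=\sum_i|c_k-c_i|+(N+1)\omega_k,\qquad \bar\omega=\sum_k\omega_kh_k,\qquad \bar\nu=\nu(1+\Lambda).$$
Fix $x\in B_j$. By (10) and Lemma A.3(iii), everywhere on $B_j^*$,
$$|u-c_j|+|Lu|\le D_j+\bar\nu\le\omega_j+C_*\big(D_j(x)+\bar\nu(x)\big).$$
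Insert this in the oscillation bound of Lemma A.3(iii). For small $\theta$ we obtain
$$(2N+1)\,\omega_j\le\tfrac12(D_j+\bar\nu)\quad\text{on }B_j .$$
Also, (10) gives $|\sum_kh_kc_k-c_j|\le\omega_j+\bar\omega+\bar\nu$ on $B_j$. So for $i\ne j$, Jensen's inequality yields
$$\sum_kh_k|c_k-c_i|\ge|c_j-c_i|-(\omega_j+\bar\omega+\bar\nu).$$
Summing over $i\ne j$ and keeping the term $i=j$ exactly, we find on $B_j$ that
$$\sum_kh_k(z_k-z_j)\ge D_j-(2N+1)\omega_j-N\bar\nu\ge\tfrac14D-(N+1)\bar\nu .$$

Now use $L\sum_kz_kh_k=\sum_j\chi_j\sum_kh_k(z_k-z_j)$ and $L\Lambda=\chi\Lambda-1$. They give
$$L\Big(\sum_kz_kh_k+(N+1)\nu\Lambda\Big)\ge\tfrac14\chi D-2(N+1)\nu .$$
By (17), $-LG(rD)=rD-\chi G(rD)\ge rD-C\chi D$. For a large constant $C_1$, therefore,
$$\Theta:=C_1\Big(\sum_kz_kh_k+(N+1)\nu\Lambda\Big)-G(rD)\quad\text{satisfies}\quad L\Theta\ge rD-C\nu .\tag{18}$$

*Step 2: spatial derivatives.* Let $1\le p\le4$. Lemma A.3(v) gives
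$$|\nabla^pD|\le C(r/\varepsilon)^pD,\qquad |\nabla^p(rD)|\le C(r/\varepsilon)^p\,rD .$$
It also shows that $D$ and each $D_j$ vary by a bounded factor on $B_x$. We claim that each of the following functions $w$ satisfies $\varepsilon^p|\nabla^pw|\le C(rD+\nu)$. At a given point, let $j$ minimize $D_j$.

- For $w=G(rD)$, use (17) and Lemma A.3(i).
- For $w=\sum_kz_kh_k$, subtract the constant $\sum_i|c_j-c_i|$. The coefficient of $h_k$ is then at most $(N+1)(|c_k-c_j|+\omega_k)$ in absolute value. Use Lemma A.3(v).
- For $w=Gv$ and $w=\nu\Lambda$, Lemmas A.3(ii) and A.4 give $\|w\|_*\le C\ell\nu$. Use $\sqrt\varepsilon\,\ell\le C$.
- For $w=G(\chi u)-c_j$, we have $|w|\le D_j$ and $Lw=\chi Gv$. The right side has $\|\cdot\|_*$-norm at most $C\ell\nu$, and it vanishes on $B_x$ unless $r(x)\le C\sqrt\varepsilon$. Lemma A.3(i) gives the bound $C(rD+\sqrt\varepsilon\,\ell\nu)$.

Since $u=G(\chi u)-Gv$, the same bound holds for $u$ and for $\Theta$.

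*Step 3: all times.* With $t'=\max(t,T_1)$, define
$$\mu(t)=\nu(t')+\sqrt\varepsilon\,e^{-t/T_1},\qquad \Omega_t=rD(t')+\mu(t),\qquad \Theta_t=\Theta(t').$$
For $t\le T_1$, Lemma A.3(ii) gives $\varepsilon^p\|\nabla^pu_t\|\le C\sqrt\varepsilon\le C\mu(t)$. Together with Step 2, this proves (7). The same lemma gives $[v_t]=[P_tLg]\le C\sqrt\varepsilon$ for $t\le T_1$, while $[v_t]\le C\nu(t)$ afterwards. By (16), $\int_0^\infty([v_t]+\mu)\,dt\le C$.

The functions $rD$ and $\Theta-C_1(N+1)\nu\Lambda$ are linear combinations of
$$h_k,\qquad rh_jh_k,\qquad G(rh_jh_k).$$
These functions do not depend on time, and they are bounded in $\|\cdot\|+[\cdot]$ by Lemmas A.3 and A.4. Their coefficients are bounded and Lipschitz in time, with derivatives at most $C\nu(t)$. Finally, $\mu$ and $\nu$ are monotone, so the term $\nu\Lambda$ has size and total variation at most $C\ell\nu(T_1)\le C$. This proves (8) and, with (18), also (9). ∎

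## B SDE approximation for USAM and SAM variants

Let $R$ be smooth near $\overline U$, and let $\Sigma=V/|\gamma|$. Call a process $\bar x(t)$, defined for all $t\ge0$ and started at $x_0$, *admissible* in either of two cases.

**(a)** $\bar x(t)=x_{\lfloor t/\eta\rfloor}$ for a Markov chain whose increment $\Delta$ satisfies, uniformly on $\overline U$,
$$|\Delta|\le C\eta,\quad \mathbb E\Delta=-\eta\nabla(f+\rho R)+O(\eta\rho^2),\quad \mathbb E\Delta\Delta^\top=\eta^2(\Sigma+\nabla f\nabla f^\top)+O(\eta^2\rho).$$

**(b)** $\bar x$ is a weak solution of an SDE whose drift is $-\nabla(f+\rho R)+O(\rho^2)$ and whose diffusion matrix is $\eta(\Sigma+O(\rho))$, uniformly on $\overline U$.

Any solution of (2) defined for all times is of type (b). The algorithms in Theorems 3.3 and 3.4 are of type (a). Indeed, $\mathsf n=\nabla F$ with $F(v)=\frac12|v|^2$, $|v|$ or $(|v|^2+\varsigma^2)^{1/2}$, and Taylor's formula gives
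$$\nabla f_I\big(x+\rho\,\mathsf n(\nabla f_I(x))\big)=\nabla f_I(x)+\rho\nabla\big(F(\nabla f_I)\big)(x)+O(\rho^2).$$
Averaging yields (a) with $R=\mathbb EF(\nabla f_I)$, which is (3). For the n-variants the same expansion gives $R=F(\nabla f)$, which is constant on $\Gamma$.

**Theorem B.1.** *Under Assumptions 3.1 and 3.2, suppose that $R|_\Gamma$ is Morse or constant. Let $g$ be bounded and smooth. Every admissible process satisfies, for $t=k\eta$ and $0\le k\le e^{c/\eta}$,*
$$\Big|\mathbb Eg(\bar x(t))-e^{t\mathcal G}g(\Phi(x_0))-g(\varphi_t(x_0))+g(\Phi(x_0))\Big|\le C\kappa .$$
*In particular, any two admissible processes satisfy (5).*

Since $g$ is bounded, we may assume that $\kappa$ is below a small constant. Then $\delta\le\kappa$ and $\eta\le\varepsilon$. Put $L=\mathcal G/\delta$.

Let $\mathcal K\phi(x)=\eta^{-1}\mathbb E[\phi(x+\Delta)-\phi(x)]$ in case (a), and let $\mathcal K$ be the generator in case (b). Write $|\phi|_p(x)=\sup_{B(x,C\eta)}|\nabla^p\phi|$. In both cases, by Taylor's formula and $|\nabla f|^2\le Cf$, we have on $\overline U$
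$$|\mathcal K\phi+\nabla f\cdot\nabla\phi|\le C(\rho|\phi|_1+\eta|\phi|_2),\tag{19}$$
$$\big|\mathcal K\phi+\nabla(f+\rho R)\cdot\nabla\phi-\tfrac\eta2\operatorname{tr}(\Sigma\nabla^2\phi)\big|\le C\big(\rho^2|\phi|_1+\eta(\rho+f)|\phi|_2+\eta^2|\phi|_3\big).\tag{20}$$

**Lemma B.2 (one-step estimate).** *Fix the constant in (7). There is a linear map $(\psi,\Omega)\mapsto\hat\psi$, with values in smooth functions near $\overline U$, such that*
$$\|\hat\psi-\psi\circ\Phi\|\le C\kappa([\psi]+\|\Omega\|).\tag{21}$$
*Whenever (7) holds, $\mathcal K\hat\psi\le\delta\,(L\psi+C\kappa\Omega)\circ\Phi$ on $\overline U$.*

*Proof.* We use Lemma D.1 throughout. Write
$$\zeta=\Phi(x),\quad y=x-\zeta,\quad \Psi=\psi\circ\Phi,\quad Y=\sqrt{f+\eta},\quad \Upsilon=Y^2+\kappa Y,$$
and abbreviate $\Omega(\zeta)$ to $\Omega$. On a ball of radius $C\eta$, the function $\Omega$ varies by a bounded factor, while $Y$ and $\Upsilon$ vary by $O(\varepsilon)$.

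*Main term.* We have $\nabla f\cdot\nabla\Psi=0$ and $|\Psi|_p\le C\varepsilon^{-p}\Omega$. So (20) gives
$$\mathcal K\Psi=\delta\,\mathcal Q+O\big(\kappa\Omega(\delta+f)\big),\qquad \mathcal Q=-(1-\varepsilon)\nabla R\cdot\nabla\Psi+\tfrac\varepsilon2\operatorname{tr}(\Sigma\nabla^2\Psi).$$
On $\Gamma$, $\mathcal Q=L\psi$. By the chain rule, $\mathcal Q(x)=\langle q(x),J(\zeta)\rangle$, where
$$J=(\nabla_\Gamma\psi,\ \varepsilon\nabla_\Gamma^2\psi)\in\mathbb R^d\times\mathbb R^{d\times d}$$
and $q$ is independent of $\psi$ and smooth uniformly in $\varepsilon$.

Let $H^+$ be the pseudoinverse of $\nabla^2f$ on $\Gamma$. Expanding $\Phi$ at $\zeta$ shows that the tangential part of $y$ is $O(|y|^2)$. Expanding $\nabla f$ then gives $y=H^+(\zeta)\nabla f(x)+O(f)$. Hence
$$\mathcal Q(x)=L\psi(\zeta)+\nabla f(x)\cdot w(\zeta)+O(f\Omega/\varepsilon),\qquad w=H^+(Dq)^\top J .$$
Here $|\nabla^pw|\le C\varepsilon^{-1-p}\Omega$ for $0\le p\le2$.

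*First corrector.* Let $\Xi=y\cdot w(\zeta)$. Since $D\Phi\,\nabla f=0$, we have $\nabla f\cdot\nabla\Xi=\nabla f\cdot w(\zeta)$. Also $|\Xi|_p\le C\varepsilon^{-p}\Omega(1+Y/\varepsilon)$ for $p=1,2$. Applying (19) to $\Xi$ gives
$$\mathcal K(\Psi+\delta\Xi)\le\delta L\psi(\zeta)+C\kappa\Omega(\delta+\Upsilon).\tag{22}$$

*Second corrector.* Since $\kappa\le1$, we have $\kappa\sqrt\eta\le\delta$ and $\kappa/\sqrt\eta\le1/\varepsilon$. Therefore $|\nabla\Upsilon|\le C$, $|\nabla^2\Upsilon|\le C/\varepsilon$, and
$$\nabla f\cdot\nabla\Upsilon=|\nabla f|^2\Big(1+\frac\kappa{2Y}\Big)\ge c\Upsilon-C\delta .$$
It follows that $|\Omega\Upsilon|_p\le C\varepsilon^{1-p}\Omega(1+\Upsilon/\varepsilon)$ for $p=1,2$. As $\nabla f\cdot\nabla(\Omega\circ\Phi)=0$, (19) gives
$$\mathcal K(\Omega\Upsilon)\le-(c-C\kappa)\Omega\Upsilon+C\delta\Omega .$$
Take $\hat\psi=\Psi+\delta\Xi+C_2\kappa\Omega\Upsilon$, with $C_2$ large enough to cancel the $\Upsilon$ term in (22). The bound (21) follows from $\delta\|J\|\le C\kappa[\psi]$. ∎

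*Proof of Theorem B.1.* Let $\tau$ be the exit time of $\bar x$ from $U$.

*Step 1: confinement.* Let $\phi=e^{\vartheta f/\eta}$ with $\vartheta>0$ small. By (19),
$$\mathcal K\phi\le\frac\vartheta\eta\,\phi\,\big(-\tfrac12|\nabla f|^2+C\delta\big)\le C\eta^{-1}e^{C\delta/\eta}.$$
The last step holds because the bracket is negative unless $f\le C\delta$. At time $\tau$ we have $f\ge\bar f-C\eta$. Optional stopping gives, for small $c$ and $k\le e^{c/\eta}$,
$$\mathbb P(\tau\le k\eta)\le Ce^{-\vartheta\bar f/\eta}\big(e^{\vartheta f(x_0)/\eta}+ke^{C\delta/\eta}\big)\le Ce^{-c/\eta}\le C\kappa .\tag{23}$$

*Step 2: an approximate Dynkin formula.* Put $S=\delta t$, $S'=\delta\min(t,\tau)$ and $\zeta_s=\Phi(\bar x(s/\delta))$. We claim that if $\Omega$ dominates $\psi$, then
$$\mathbb E\psi_{S-S'}(\zeta_{S'})-\psi_S(\zeta_0)\le\mathbb E\int_0^{S'}\big(L\psi-\partial_t\psi+C\kappa\Omega\big)_{S-s}(\zeta_s)\,ds+C\kappa .\tag{24}$$

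In case (b), apply Itô's formula to $\hat\psi_{S-s}(\bar x(s/\delta))$ and use Lemma B.2. By linearity, (21) and (8), replacing $\hat\psi$ by $\psi\circ\Phi$ in the boundary terms and in the time derivative costs at most $C\kappa$.

In case (a), telescope the same quantity, changing first the time index and then the position at each step. The only additional error comes from freezing the time index of $L\psi+C\kappa\Omega$ on intervals of length $\eta\delta$. Since $\|L\psi\|\le C[\psi]/\varepsilon$, (8) bounds this error by $C\eta\delta/\varepsilon\le C\kappa$.

*Step 3: motion along $\Gamma$.* Take $u,\Omega,\Theta$ from Theorem A.2 for $g|_\Gamma$. Apply (24) to $\psi=-\Theta$ and use (9):
$$(1-C\kappa)\,\mathbb E\int_0^{S'}\Omega_{S-s}(\zeta_s)\,ds\le C .$$
Now apply (24) to $\psi=\pm u$, for which $L\psi=\partial_t\psi$. Together with (23), this gives
$$\mathbb E\big[g(\Phi(\bar x(t)))\,1_{\tau>t}\big]=e^{t\mathcal G}g(\Phi(x_0))+O(\kappa).$$

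*Step 4: motion toward $\Gamma$.* Let $b_s=g\circ\varphi_s-g\circ\Phi$, so that $\partial_sb_s=-\nabla f\cdot\nabla b_s$. By Lemma D.1,
$$\|b_s\|_{C^2}+\|\partial_s^2b_s\|\le Ce^{-cs}.$$
Apply Itô's formula, or telescoping, to $b_{t-s}(\bar x(s))$ up to time $\min(t,\tau)$. By (19), the accumulated drift is $O(\delta\int_0^\infty e^{-cs}ds)=O(\delta)$. With (23), we obtain
$$\mathbb E\big[b_0(\bar x(t))\,1_{\tau>t}\big]=b_t(x_0)+O(\kappa).$$
Add this to Step 3 and use (23) once more. ∎

## C Proof of Theorem 3.5

**The losses.** On $[-4,4]$ let $E(x)=\alpha(x^2-1)^2$, and let $Q$ solve
$$Q'=\tfrac12\big(Q^2+\tfrac12\big)E',\qquad Q(1)=2 .$$
For small fixed $\alpha>0$ the solution exists on $[-4,4]$. It is an increasing function of $E$, so it is even and at least $2$. Extend it to an even periodic Morse function $Q\ge2$ of period $10$. Define the losses by $f_i(0)=0$ and
$$f_1'=f_2'=Q,\qquad f_3'=1-Q,\qquad f_4'=-1-Q .$$
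Then $f=0$, $\Gamma$ is the circle $\mathbb R/10\mathbb Z$, $R=Q$ and $V=Q^2+\frac12$. No sample gradient vanishes, so the hypotheses of Theorem 3.4 hold. Let $g$ be smooth, odd and periodic, with $g(x)=x$ on $[-4,4]$.

Write $Q_\pm=Q(x\pm\rho)$. A SAM step equals $-\eta Q_+$ with probability $\frac12$, and $\eta(Q_-\pm1)$ with probability $\frac14$ each. Its first three moments are
$$\begin{aligned}M_1&=\tfrac\eta2(Q_--Q_+)=-\eta\rho Q'+O(\eta\rho^3),\\ M_2&=\tfrac{\eta^2}2(Q_+^2+Q_-^2+1)=\eta^2\big(V+O(\rho^2)\big),\\ M_3&=\eta^3\big(\tfrac32Q+O(\rho)\big).\end{aligned}$$

The $O(\rho)$ term in the diffusion coefficient of Luo et al. (2025) is $2\rho\operatorname{Cov}(f_i',|f_i'|')$. It vanishes here, since $|f_i'|'=Q'$ for all $i$. So (2) reads
$$dX_t=-\rho Q'(X_t)\,dt+\sqrt{\eta V(X_t)}\,dW_t,$$
and $\mathbb Eg(X_t)=0$ by symmetry.

The function $M_1$ is exactly odd and $M_2$ is exactly even. Hence the mirrored losses $f_i(-x)$ have the same one-step mean and covariance, but the opposite value of $\mathbb Eg(x_k)$. Put $\lambda=\rho/\eta\ge\log^2(1/\eta)$. Both assertions of the theorem follow once we show
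$$\max_{k\le e^{C\lambda}}\mathbb Eg(x_k)\ge c\min\{1,\rho\lambda\}.\tag{25}$$

**A tilted density.** Define the odd function
$$\Xi(x)=\int_0^x\Big(\frac{QE'^2}{2V}-\vartheta\Big)dz,$$
with $\vartheta>0$ so small that $\Xi>0$ on $[\frac12,4]$. Put $S=\lambda(E-\rho\Xi)$. Let $\bar g$ be the mean of the density proportional to $e^{-S}/V$ on $[-4,4]$, that is,
$$\bar g=\frac{\int_0^4x\sinh(\rho\lambda\Xi)\,e^{-\lambda E}V^{-1}dx}{\int_0^4\cosh(\rho\lambda\Xi)\,e^{-\lambda E}V^{-1}dx}.$$
On $[\frac12,4]$ we have $x\tanh(\rho\lambda\Xi)\ge c\min\{1,\rho\lambda\}$. For small $\rho$, the interval $[0,\frac12]$ carries a fraction $O(e^{-c\lambda})$ of the denominator. Hence $\bar g\ge c\min\{1,\rho\lambda\}$.

**A test function.** Let
$$\phi=\frac{\bar g-x}V,\qquad w(x)=e^{S(x)}\int_{-4}^xe^{-S}\phi\,dz,\qquad \psi(x)=\int_0^xw\,dz .$$
The integral defining $w$ first increases and then decreases to zero, so $w\ge0$. For $z\le x\le0$ we have $E(x)-E(z)\le\alpha$. For $x\ge0$ we can instead use $w=-e^S\int_x^4e^{-S}\phi$. Thus $w\le Ce^{2\alpha\lambda}$ for small $\rho$.

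From $w'=S'w+\phi$ we get
$$w''=(S'^2+S'')w+O(\lambda),\qquad w'''=O(\lambda^3w+\lambda^2).$$
Gronwall's inequality gives $w(z)\le C(w(x)+\eta)$ for $|z-x|\le C\eta$. By Taylor's formula, for $|x|\le3$,
$$\mathbb E\psi(x+\Delta)-\psi(x)=w\Big[M_1+\tfrac12M_2S'+\tfrac16M_3(S'^2+S'')+O(\eta\rho^3)\Big]+\tfrac{\eta^2}2\big(V\phi+O(\rho)\big).$$
The terms of order $\eta\rho$ in the bracket cancel, because $Q'=\frac12VE'$. What remains is
$$\eta\rho^2\Big(-\tfrac12V\Xi'+\tfrac14QE'^2+O(\rho+\lambda^{-1})\Big)=\eta\rho^2\Big(\tfrac12\vartheta V+O(\rho+\lambda^{-1})\Big)\ge0 .$$
Therefore
$$\mathbb E\psi(x+\Delta)-\psi(x)\ge\tfrac{\eta^2}2(\bar g-x-C\rho)\qquad(|x|\le3).\tag{26}$$

**Confinement and averaging.** Let $\tau$ be the first $k$ with $|x_k|\ge3$, and let $K=\lceil\eta^{-2}e^{3\alpha\lambda}\rceil\le e^{C\lambda}$. The mean relative change of $e^{\lambda E/2}$ in one step is
$$\rho^2\big(-\tfrac18VE'^2+O(\rho+\lambda^{-1})\big),$$
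which is negative for $2\le|x|\le3$. We have $E\le9\alpha$ on $[-2,2]$ and $E(x_\tau)\ge64\alpha$. Optional stopping gives
$$\mathbb P(\tau\le K)\le CKe^{-55\alpha\lambda/2}\le C\eta^{-2}e^{-24\alpha\lambda}.$$
Summing (26) up to $\min(K,\tau)$ now yields
$$\frac1K\sum_{k<K}\mathbb Eg(x_k)\ge\bar g-C\big(\rho+e^{-\alpha\lambda}+\eta^{-2}e^{-24\alpha\lambda}\big).$$
The subtracted term is $o(\min\{1,\rho\lambda\})$ in the stated range. This proves (25). ∎

## D Auxiliary Lemmas

**Classical estimates.** We use the following facts for uniformly elliptic and parabolic operators on fixed balls and cylinders (Gilbarg and Trudinger, 2001, Chapters 6, 8 and 9; Lieberman, 1996, Chapters IV–VII). Their constants depend only on the domains, the ellipticity and bounds on the coefficients.

- *Schauder.* With smooth coefficients, the interior $C^4$ norm of a solution of an elliptic equation is bounded by its supremum and the $C^4$ norm of the right side.
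- *Sobolev estimates.* With Lipschitz principal coefficients and bounded lower-order ones, the interior $W^{2,s}$ or $W^{2,1}_s$ norm, $s<\infty$, is bounded by the suprema of the solution and the right side. In particular, so is the gradient.
- *Harnack.* Under the same conditions, positive solutions of homogeneous equations satisfy the elliptic and parabolic Harnack inequalities. The Dirichlet heat kernel is bounded below on interior compact sets at times in $[1,2]$.

We also use that the derivatives of a stochastic flow have bounded moments on $[0,1]$, with bounds depending only on derivatives of its vector fields (Kunita, 1990, Chapter 4).

**Lemma D.1.** *Under Assumptions 3.1 and 3.2, $\Phi$ is smooth near $\overline U$ and $D\Phi\,\nabla f=0$. On $\Gamma$, $D\Phi$ is the orthogonal projection onto $T\Gamma$. On a compact neighborhood of $\overline U$, and for smooth $g$,*
$$f\asymp|\nabla f|^2\asymp|x-\Phi(x)|^2,\qquad \|g\circ\varphi_t-g\circ\Phi\|_{C^2}\le Ce^{-ct}.$$

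*Proof.* The compact set $\overline U$ is forward invariant and has no critical point outside $\Gamma$. So it lies in the open basin of attraction of $\Gamma$. The limit map of a smooth flow is smooth on the basin of a manifold of equilibria whose normal linearization is strictly stable (Falconer, 1983; see also Li et al., 2022).

Differentiating $\Phi\circ\varphi_t=\Phi$ gives $D\Phi\,\nabla f=0$. Differentiating again gives $D\Phi\,\nabla^2f=0$ on $\Gamma$. Together with $\Phi|_\Gamma=\mathrm{id}$, this identifies $D\Phi$ on $\Gamma$. The comparisons follow from Taylor's formula near $\Gamma$ and from compactness elsewhere.

All trajectories enter a small neighborhood of $\Gamma$ within a bounded time. There, use local coordinates $(\zeta,y)$ with $\zeta=\Phi(x)$ and $\Gamma=\{y=0\}$. The flow is $\dot\zeta=0$, $\dot y=F(\zeta,y)$, where $F(\zeta,0)=0$ and $\partial_yF(\zeta,0)$ has uniformly negative eigenvalues. Thus $y_t$ decays exponentially.

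Each derivative of $y_t$ with respect to the initial point solves a linear equation with matrix $\partial_yF(\zeta,0)+O(e^{-ct})$. Every forcing term contains $y_t$ or one of its lower derivatives as a factor. By induction these derivatives decay exponentially, which gives the last bound. ∎

**Lemma D.2.** *Let $A$ act on a complex normed space of dimension at most $N$. Suppose $\|e^{tA}\|\le1$ for $t\ge0$, and every eigenvalue satisfies $|\lambda|\le K|\operatorname{Re}\lambda|$. Then $\int_0^\infty\|Ae^{tA}\|\,dt\le C(N,K)$.*

*Proof.* First, $\|A\|$ is at most $C(N)$ times the spectral radius. Otherwise, take a sequence of counterexamples with $\|A\|=1$, write them in Auerbach bases, and pass to a limit. The limit is a nonzero nilpotent matrix with a bounded semigroup, which is impossible.

We now induct on the dimension. If $A\ne0$, let $\lambda$ be an eigenvalue of largest modulus. Then $\operatorname{Re}\lambda<0$. The function $Y(t)=Ae^{tA}$ satisfies
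$$Y'=\lambda Y+Ae^{tA}(A-\lambda).$$
The range of $A-\lambda$ is a proper invariant subspace. By induction, the last term has $L^1$ norm at most $C\|A-\lambda\|\le C|\lambda|$. Variation of constants gives
$$\int_0^\infty\|Y\|\,dt\le\frac{\|A\|+C|\lambda|}{|\operatorname{Re}\lambda|}\le C(N,K).\qquad∎$$

## E Proof of Proposition 3.6

**The invariant law.** Let $\Psi=\psi\circ\Phi$. Taking the Laplacian of $\nabla f\cdot\nabla\Psi=0$ gives, on $\Gamma$,
$$\operatorname{tr}(H\nabla^2\Psi)=-\tfrac12\nabla_\Gamma\operatorname{tr}H\cdot\nabla_\Gamma\psi .$$
This is the label-noise drift of Li et al. (2022).

The same identity gives $\operatorname{div}(e^{-f/s}\nabla\Psi)=e^{-f/s}\operatorname{tr}\nabla^2\Psi$ for $s>0$. Multiply by $\phi\circ\Phi$ and by a cutoff supported in $U$ that equals $1$ near $\Gamma$. Integrate by parts and let $s\to0$. With $w=(\det_+H)^{-1/2}$, Laplace's method yields
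$$\int_\Gamma\phi\,\operatorname{tr}(\nabla^2\Psi)\,w\,d\mathrm{vol}=-\int_\Gamma\nabla_\Gamma\phi\cdot\nabla_\Gamma\psi\;w\,d\mathrm{vol}$$
for all smooth $\phi$. On $\Gamma$, $R=\operatorname{tr}H/(2m)$ up to a constant. So (4) becomes
$$\mathcal G\psi=\frac{\eta\sigma^2}{2|\gamma|}\Big(w^{-1}\operatorname{div}_\Gamma(w\nabla_\Gamma\psi)-\beta_m\nabla_\Gamma\operatorname{tr}H\cdot\nabla_\Gamma\psi\Big),$$
whose invariant law is $\pi_m$.

**Mixing.** After space and time are dilated by $1/\varepsilon$, the equation $\partial_tu=Lu$ is uniformly parabolic with bounded coefficients. A chain of $O(1/\varepsilon)$ Harnack inequalities gives
$$P_2\psi(x)\ge e^{-C/\varepsilon}P_1\psi(x')\qquad\text{for all }\psi\ge0\text{ and }x,x'\in\Gamma .$$
By Doeblin's argument, $\|P_sg-\pi_m(g)\|\le C\exp(-\lfloor s/2\rfloor e^{-C/\varepsilon})$. Here $1/\varepsilon=1+\rho/\eta$. In the stated range of $k$ we have $s=\delta\eta k\ge\eta^{-1}e^{C\rho/\eta}$, so this error is $O(e^{-c/\eta})$. The same is true of $g(\varphi_{k\eta}(x_0))-g(\Phi(x_0))$. Theorem B.1 now gives the first claim.

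**Monotonicity.** Let $\mathcal S(\beta)$ be the mean of $\operatorname{tr}H$ under the density proportional to $we^{-\beta\operatorname{tr}H}$. Then $-\mathcal S'(\beta)$ is the variance of $\operatorname{tr}H$, which is positive and continuous in $\beta$. Since $\operatorname{tr}H$ is Morse, Laplace's method gives $-\beta^2\mathcal S'(\beta)\to\frac12\dim\Gamma$ as $\beta\to\infty$. Hence $-\mathcal S'(\beta)\ge c\beta^{-2}$ for $\beta\ge1/(2\sigma^2)$, and
$$\mathcal S(\beta_{m'})-\mathcal S(\beta_m)\ge c\Big(\frac1{\beta_{m'}}-\frac1{\beta_m}\Big)\ge c\,\frac{\eta\rho}{(\eta+\rho)^2}.$$
When $C\eta^2\le\rho\le c\eta^{2/3}$ with suitable constants, this gap is at least twice the sum of the two approximation errors. ∎
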